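# The Price of Unbiased Stochastic Hypergradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurring difficulty in stochastic bilevel optimization is that hypergradient estimators are biased. We determine when this bias can be removed, and what it costs to reduce it when it cannot. The lower-level problem is the fixed-point equation of a map that is a contraction in expectation, and the estimator may be any adaptive randomized algorithm.

Under the usual Lipschitz assumptions, no unbiased estimator has both finite variance and finite expected cost. Bias $\delta$ at bounded variance costs $\Theta(\log^2(1/\delta))$ oracle calls. Extra smoothness of the mean problem lowers this to $\Theta((\log\log(1/\delta))^2)$, but no finite amount of it removes the bias. Unbiasedness becomes possible when the sampled Jacobians are also Hölder continuous. These are cases of one theorem, which gives the optimal cost, up to dimension-free constants, for every finite moment of order above one. We also obtain exactly unbiased hypergradients for sums of $N$ terms with an optimal $\Theta(\log^2N)$ data accesses, and we answer a question of Asi et al. (2021) in the negative.

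## 1 Introduction

We consider bilevel problems of the form

$$
\min_{\lambda\in\Lambda} f(\lambda):=E(w(\lambda),\lambda),\qquad w(\lambda)=\Phi(w(\lambda),\lambda),\qquad \Phi(w,\lambda)=\mathbb E[\hat\Phi(w,\lambda,\zeta)],\tag{1}
$$

where $w\in\mathbb R^d$, $\Lambda\subseteq\mathbb R^m$, and $\Phi(\cdot,\lambda)$ is a contraction that can only be sampled. Hyperparameter optimization and meta-learning are the standard examples.

Grazzi, Pontil and Salzo (2021) estimate the hypergradient $\nabla f(\lambda)$ by stochastic implicit differentiation (SID), a stochastic form of the method of Pedregosa (2016). They show that its bias is $O(t^{-1/2})$ after $t$ samples. An exactly unbiased estimator with bounded variance and bounded expected cost would turn (1) into an ordinary stochastic optimization problem, to which the theory of SGD applies directly. We ask whether one exists and, if not, how closely it can be approached. There are three contributions.

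- We construct estimators of arbitrarily small bias that use only evaluations of $\hat\Phi$ and Jacobian-vector products (Section 3).
- We prove matching lower bounds for all adaptive algorithms with random stopping, already in dimension $d\le3$ (Section 4). This gives the optimal cost, and a necessary and sufficient condition for exact unbiasedness (Theorem 5.1).
- We deduce the optimal cost of exact unbiasedness for finite sums, and we rule out the bounded optimum estimators sought by Asi et al. (2021) (Corollaries 5.2 and 5.3).

Table 1 shows the case of bounded variance. All proofs are in the supplementary material.

*Table 1: Optimal expected number of calls for bias $\delta$ and bounded variance.*

| Jacobians of $\Phi$, gradients of $E$ | Sampled Jacobians bounded | Sampled Jacobians also Hölder |
|---|---|---|
| Lipschitz | $\Theta(\log^2(1/\delta))$ | $\Theta(\log^2(1/\delta))$ |
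| Any higher finite smoothness | $\Theta((\log\log(1/\delta))^2)$ | $O(1)$, even for $\delta=0$ |

**Related Work.** Stochastic hypergradients were analyzed by Ghadimi and Wang (2018) and Grazzi et al. (2021). Complete bilevel procedures can reach optimal rates despite the bias (Arbel and Mairal, 2022; Grazzi et al., 2023). Recent lower bounds, such as those of Chen et al. (2025), concern complete procedures and do not address the bias of a single estimate.

Randomized telescoping is due to McLeish (2011) and Rhee and Glynn (2015), building on multilevel Monte Carlo (Giles, 2008). Blanchet and Glynn (2015) combined it with the splitting of a batch into halves to debias smooth functions of a mean. Goda and Kitade (2023) did so for conditional stochastic optimization. We use both devices. Asi et al. (2021) estimate a strongly convex minimizer with bias $\delta$ and unit variance at cost $O(\log^2(1/\delta))$, and Hu et al. (2023) apply the same idea to hypergradients. The upper bound in the first row of Table 1 should be credited to these works. Extrapolation in the sample size is the generalized jackknife (Schucany et al., 1971), used in related settings by Koltchinskii and Li (2023) and He and Kasiviswanathan (2023).

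It is classical that unbiased estimation requires some regularity (Wolfowitz, 1947; Hirano and Porter, 2012). For Bernoulli factories, which are $\{0,1\}$-valued unbiased estimators of a known function of a coin's bias, Nacu and Peres (2005) and Holtz et al. (2011) relate smoothness to running time. Our lower bounds use random signs in the manner of Assouad (1983), on many scales at once. To our knowledge, the optimal costs in Theorem 5.1, including the iterated logarithm, are new.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm or an induced operator norm, and $\|X\|_r=(\mathbb E\|X\|^r)^{1/r}$. For $s\ge1$ and $k=\lceil s\rceil$, the $C^s$ norm of $F$ is the maximum of $\sup\|D^iF\|$ for $0\le i<k$ and the $(s-k+1)$-Hölder constant of $D^{k-1}F$. Thus $C^1$ means bounded and Lipschitz. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $q,L,s,\alpha,p$ and the order $r$ of a moment.

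*Table 2: Main symbols.*

| Symbol | Description |
|---|---|
| $q$, $L$ | Contraction constant, and common bound on the problem data |
| $s$, $\alpha$ | Smoothness of the mean Jacobians and of the sampled Jacobians |
| $\gamma$ | $\min\{s,1+\alpha\}$ |
| $p$, $p'$ | Moment required of the estimator, and $p/(p-1)$ |
| $Y$, $T$, $\delta$ | Output, number of calls, and bias of an estimator |

## 2 Stochastic Hypergradient Estimators

We fix $\lambda$ and drop it from the notation. Write $A=\partial_1\Phi$, $B=\partial_2\Phi$, $\hat A=\partial_1\hat\Phi$, $\hat B=\partial_2\hat\Phi$ and $w_*=w(\lambda)$. Fix $q\in[0,1)$, $L\ge2$, $s\ge1$, $\alpha\in[0,1]$ and $p\in(1,\infty)$.

**Assumption A.** The maps $\Phi$ and $E$ are continuously differentiable, and

1. $\|A(w)\|\le q$ for all $w$;
2. $A$, $B$, $\nabla_1E$ and $\nabla_2E$ have $C^s$ norm at most $L$ as functions of $w$.

The implicit function theorem gives $\nabla f(\lambda)=\Gamma(w_*)$, where

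$$
\Gamma(w)=\nabla_2E(w)+B(w)^\top v(w),\qquad v(w)=(I-A(w)^\top)^{-1}\nabla_1E(w).
$$

**Assumption B.** The map $\hat\Phi$ is differentiable in $(w,\lambda)$. For all $w,w'$ and every value $z$ of $\zeta$,

1. $\hat\Phi(w,\zeta)$, $\hat A(w,\zeta)$ and $\hat B(w,\zeta)$ have means $\Phi(w)$, $A(w)$ and $B(w)$;
2. $\|\hat\Phi(0,z)\|$, $\|\hat A(w,z)\|$ and $\|\hat B(w,z)\|$ are at most $L$;
3. $\|\hat A(w,z)-\hat A(w',z)\|$ and $\|\hat B(w,z)-\hat B(w',z)\|$ are at most $2L\|w-w'\|^\alpha$.

For $\alpha=0$ the third condition follows from the second. Every such problem satisfies, at $\lambda$, the assumptions of Grazzi et al. (2021), whose setting corresponds to $s=1$ and $\alpha=0$. Our lower bounds therefore apply to their model.

An *estimator* knows $E$ and has access to independent copies $\zeta_1,\zeta_2,\dots$ of $\zeta$. In one *call* it chooses a point $w$ and an index $i$, and receives $\hat\Phi$, $\hat A$ and $\hat B$ at $(w,\zeta_i)$. Its choices may be random and adaptive, and samples may be reused. After an almost surely finite number $T$ of calls it returns $Y$.

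**Definition 2.1.** The *optimal cost* $\mathcal C(\delta)$ is the infimum of the worst-case $\mathbb E[T]$ over estimators that satisfy

$$
\|\mathbb E[Y]-\nabla f(\lambda)\|\le\delta,\qquad \|Y-\nabla f(\lambda)\|_p\le1
$$

on all problems obeying Assumptions A and B, in all dimensions.

We will compare it with

$$
\psi(\delta)=
\begin{cases}
(\log\log(1/\delta))^2&\text{if } p=2,\ \alpha=0,\ s>1,\\
(\log(1/\delta))^{p'}&\text{in all other cases with }\gamma p'=2,\\
\delta^{-(2-\gamma p')/s}&\text{if }\gamma p'<2.
\end{cases}\tag{2}
$$

## 3 Reducing the Bias of SID

We first build an estimator with a fixed budget whose bias reflects all the smoothness of the mean problem. Let $\bar q=(1+q)/2$ and choose an integer $K$ with $\bar q^K\le2^{-(s+1)}$. Let $c_1,\dots,c_k$ solve the Vandermonde system

$$
\sum_{i=1}^kc_i=1,\qquad \sum_{i=1}^kc_i\,i^{-l}=0\quad(1\le l<k).
$$

A bar over $\Phi$, $A$ or $B$ denotes an average over a fresh batch.

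> **Algorithm 1: Extrapolated SID with budget $n=2^j$**
>
> Each use of a routine draws fresh samples.
>
> - $\mathrm{Solve}(\hat F)$: start at $u=0$. In stage $i=0,\dots,j$, replace $u$ by the average of $\hat F(u,\zeta)$ over a fresh batch of size $2^i$, and do this $K$ times. Return $u$.
> - $\mathrm{Newton}(w)$: compute $W=\mathrm{Solve}(\hat\Phi)$, and $b=\bar\Phi(w)-w$ with batch size $n$. Return $w+\mathrm{Solve}(u\mapsto\hat A(W,\zeta)u+b)$.
> - $\mathrm{Grad}(w)$: compute $V=\mathrm{Solve}(u\mapsto\hat A(w,\zeta)^\top u+\nabla_1E(w))$. Return $\nabla_2E(w)+\bar B(w)^\top V$, with batch size $n$.
> - $\mathrm{Ext}(\hat F,X)$: return $\sum_{i=1}^kc_i\hat F(\bar X_i)$, where $\bar X_i$ averages $i$ independent copies of $X$.
>
> 1. Let $X^{(1)}=\mathrm{Solve}(\hat\Phi)$.
> 2. Let $X^{(l+1)}=\mathrm{Ext}(\mathrm{Newton},X^{(l)})$ for $1\le l<k$.
> 3. Return $G_n=\mathrm{Ext}(\mathrm{Grad},X^{(k)})$.

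For $s=1$ this is SID with minibatch solvers.

**Theorem 3.1.** *Let Assumptions A and B hold, let $r<\infty$, and let $n,n'$ be powers of two.*

1. *$G_n$ uses $\lesssim n$ calls, and $\|G_n-\nabla f(\lambda)\|_r\lesssim n^{-1/2}$.*
2. *$\|\mathbb E[G_n]-\nabla f(\lambda)\|\lesssim n^{-s/2}$.*
3. *With $\lesssim n$ calls one can compute $D$ such that $\mathbb E[D]=\mathbb E[G_{2n}]-\mathbb E[G_n]$ and $\|D\|_r\lesssim n^{-\gamma/2}$.*
4. *If $n<n'\le2n^s$, then with $\lesssim n'$ calls one can compute $D$ such that $\mathbb E[D]=\mathbb E[G_{n'}]-\mathbb E[G_n]$ and $\|D\|_r\lesssim(n')^{-1/2}$.*

Next we randomize the budget. Take levels $n_0<n_1<\dots<n_J$ and independent differences $D_j$ between consecutive levels, from part 3 or part 4. With indicators $I_j$ of mean $\pi_j$, set

$$
Y=G_{n_0}+\sum_{j=1}^J\frac{I_j}{\pi_j}D_j.\tag{3}
$$

A difference is computed only if its indicator equals one. Part 4 lets the levels grow doubly exponentially, which is the source of the iterated logarithm.

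**Theorem 3.2 (Upper bounds).** *If $\gamma p'>2$, then $\mathcal C(0)\lesssim1$. Otherwise $\mathcal C(\delta)\lesssim\psi(\delta)$ for all small $\delta>0$.*

## 4 Lower Bounds

There are two separate obstacles to unbiasedness. The first is roughness of the mean problem. It appears already for $d=m=1$ and $\lambda=0$, in the family

$$
\hat\Phi(w,\lambda,\zeta)=\zeta+\lambda,\qquad \zeta\in\{-1,1\},\qquad \mathbb E[\zeta]=\theta\in[-\tfrac12,\tfrac12].\tag{4}
$$

Here the lower level minimizes the quadratic $\mathbb E(w-\zeta-\lambda)^2$, and only $\theta$ is unknown.

**Theorem 4.1 (Rough mean).** *For small $\delta>0$,*

$$
\mathcal C(\delta)\gtrsim
\begin{cases}
(\log(1/\delta))^{p'}&\text{if }sp'=2,\\
\delta^{-(2-sp')/s}&\text{if }sp'<2.
\end{cases}
$$

In the Lipschitz case, the impossibility does not rely on asking for bounds that are uniform over the problems.

**Theorem 4.2.** *There is a convex upper-level objective $E(w)$, with bounded Lipschitz derivative, that has the following property. Every estimator that is unbiased for all $\theta$ in (4) has infinite variance or infinite expected cost for some $\theta$.*

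The second obstacle is roughness of the samples, and it is present for every $s$.

**Theorem 4.3 (Rough samples).** *For small $\delta>0$, already with $d=3$ and $m=1$,*

$$
\mathcal C(\delta)\gtrsim
\begin{cases}
(\log\log(1/\delta))^2&\text{if }\alpha=0,\ p=2,\\
(\log(1/\delta))^{p'}&\text{if }\alpha>0,\ (1+\alpha)p'=2,\\
\delta^{-(2-(1+\alpha)p')/s}&\text{if }(1+\alpha)p'<2.
\end{cases}
$$

To see the idea for $\alpha=0$, perturb $B$ by a bump of width $\rho$ and height about $\rho^s$ around $w_*$. A run much shorter than $\rho^{-2}$ does not know $w_*$ well enough to aim at the bump. Runs much longer than $\rho^{-2s}$ are too rare to account for it at bounded variance. The run lengths in between therefore need their own share of variance and cost. The number of disjoint such ranges with $\rho^s\ge\delta$ is of order $\log\log(1/\delta)$.

## 5 The Optimal Cost

The last two sections combine into the main result.

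**Theorem 5.1 (Optimal cost of small bias).** *Under Assumptions A and B, an exactly unbiased hypergradient estimator with uniformly bounded $p$-th moment and expected cost exists if and only if*

$$
\min\{s,1+\alpha\}>2-\frac2p.
$$

*When this condition fails, $\mathcal C(\delta)\asymp\psi(\delta)$ as $\delta\to0$, with $\psi$ given by (2).*

*Proof.* The condition is $\gamma p'>2$, and the upper bounds are Theorem 3.2. For the lower bounds, use Theorem 4.1 if $s\le1+\alpha$ and Theorem 4.3 otherwise. When the condition fails, $\mathcal C(0)\ge\mathcal C(\delta)\to\infty$. ∎

The standard assumptions lie exactly on the threshold. For $s=1$, unbiased estimators exist for every $p<2$ and for no $p\ge2$. A moment of order $p>2$ then has the polynomial price $\delta^{-(p-2)/(p-1)}$.

On the other side of the threshold, debiasing is asymptotically free. For $p=2$ and $\gamma>1$, the proof of Theorem 3.2 makes $G_n$ exactly unbiased while adding $o(n)$ to its expected cost and $o(n^{-1/2})$ to its root mean square error.

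We next consider finite sums, as in empirical risk minimization.

**Corollary 5.2 (Finite sums).** *Let $s=1$, let $\zeta$ be uniform on $N$ values, and allow the estimator to choose which term it evaluates. As $N\to\infty$, the optimal expected cost of an exactly unbiased estimator with $\|Y-\nabla f(\lambda)\|_p\le1$ is*

$$
\Theta(\log^2N)\ \text{ if }p=2,\qquad \Theta\big(N^{(p-2)/(2p-2)}\big)\ \text{ if }2<p<\infty.
$$

Asi et al. (2021, Section 1.5) ask whether their low-bias estimator of a strongly convex minimizer can be made bounded with high probability. They show that a bounded version would give nearly linear-time private nonsmooth optimization. The next result shows that no such version exists.

**Corollary 5.3 (Optimum estimators).** *Consider minimizing $x^2/2-\theta x$ over $[0,1]$ from the stochastic gradients $x-\zeta$, with $\zeta$ as in (4). Suppose that, for every $\theta$, an estimator $Y$ of the minimizer has bias at most $\delta$, $\mathbb E[Y^2]\le V$ and $\mathbb P(|Y|>R)\le\eta$. If $0<\delta+\sqrt{\eta V}\le1/16$, then*

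$$
\sup_\theta\mathbb E[T]\ge\frac{c}{R(\delta+\sqrt{\eta V})}
$$

*for an absolute constant $c>0$.*

In particular, if $\eta$ is at most a fixed positive power of $\delta$, then $R$, $V$ and the cost cannot all be polylogarithmic in $1/\delta$.

## 6 Conclusions and Future Work

We characterized when a hypergradient admits an unbiased estimator with a prescribed moment and finite expected cost, and found the optimal cost of small bias in every other case. Finite variance requires both a mean Jacobian that is smoother than Lipschitz and some continuity of the sampled Jacobians.

The results concern one hypergradient estimate, and they are not lower bounds for complete bilevel procedures. We have not optimized the dependence on $q$ or $s$, and we have not tested the estimators numerically. The sharp dependence on $1/(1-q)$ remains to be found. So does the existence of almost surely bounded unbiased estimators when the samples are smoother than Assumption B can express.

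---

# Supplementary Material

Appendix A proves the results in the order in which they were stated. Appendix B collects three standard tools. For a random vector, $X=\mathcal O(a)$ means that $\|X\|_r\lesssim a$ for every finite $r$. By Hölder's inequality, such bounds can be multiplied.

## A Main Proofs

### A.1 Proofs of Section 3

**Lemma A.1.** *Let $\hat F(\cdot,z)$ be $L$-Lipschitz with $\|\hat F(0,z)\|\le R$. Suppose that its mean is a $q$-contraction with fixed point $u_*$. Then every iterate in stage $i$ of $\mathrm{Solve}(\hat F)$ equals $u_*+\mathcal O(R2^{-i/2})$. If $\hat F(u,z)=\hat M(z)u+b$ and $M=\mathbb E[\hat M]$, the output has mean $\sum_{l<K(j+1)}M^lb$.*

*Proof.* Since $\|u_*\|\le R/(1-q)$, we have $\|\hat F(u,z)\|\lesssim R+\|u-u_*\|$. By Lemma B.1, applied conditionally on $u$, a step in stage $i$ satisfies

$$
\|u^+-u_*\|_r\le(q+C2^{-i/2})\|u-u_*\|_r+CR2^{-i/2}.
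$$

The first factor is at most $\bar q$ after a bounded number of stages, during which the error is $\lesssim R$. Each later stage multiplies the error by at most $\bar q^K\le1/4$ and adds $\lesssim R2^{-i/2}$. The first claim follows by induction. The second follows from the independence of the batches. ∎

**Proof of Theorem 3.1.** A subscript $*$ denotes evaluation at $w_*$, and we put $S_*=(I-A_*)^{-1}$. The derivatives of $M\mapsto(I-M)^{-1}$ have dimension-free bounds on $\|M\|\le q$. Hence $v$ and $\Gamma$ have $C^s$ norm $\lesssim1$.

*Part 1.* The algorithm uses a bounded number of solvers and batches, each costing $\lesssim n$.

Let $X=w_*+\mathcal O(n^{-1/2})$ be independent of the samples used by the routine applied to it. In $\mathrm{Newton}(X)$,

$$
b=(\bar\Phi(w_*)-w_*)-(I-A_*)(X-w_*)+\mathcal O(n^{-1}).
$$

Indeed, the Taylor remainder of $\Phi$ is $\lesssim\|X-w_*\|^2$. Moreover, $(\bar\Phi-\Phi)(X)-(\bar\Phi-\Phi)(w_*)$ is conditionally an average of $n$ independent centered vectors of norm at most $2L\|X-w_*\|$.

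In particular, $b=\mathcal O(n^{-1/2})$. By Lemma A.1 with $R=\|b\|$, the linear solver returns

$$
(I-A(W))^{-1}b+\mathcal O(n^{-1})=S_*b+\mathcal O(n^{-1}).
$$

Therefore

$$
\mathrm{Newton}(X)=w_*+S_*(\bar\Phi(w_*)-w_*)+\mathcal O(n^{-1}).\tag{5}
$$

Lemmas A.1 and B.1 also give $\mathrm{Grad}(w)=\Gamma(w)+\mathcal O(n^{-1/2})$, uniformly in $w$. Since $\sum_i c_i=1$, induction gives $X^{(l)}=w_*+\mathcal O(n^{-1/2})$, and then $G_n=\Gamma_*+\mathcal O(n^{-1/2})$.

*Part 2.* By Lemma A.1 and the independence of $W$ and $b$, the mean of $\mathrm{Newton}(w)$ is

$$
\mathcal N(w)=w+S(\Phi(w)-w),\qquad S=\mathbb E\sum_{l<K(j+1)}A(W)^l.
$$

Here $\|S-S_*\|\lesssim n^{-1/2}$, so

$$
\|\mathcal N(w)-w_*\|\lesssim n^{-1/2}\|w-w_*\|+\|w-w_*\|^2.
$$

For $k\ge2$, the derivative $D^{k-1}\mathcal N$ is bounded and Lipschitz, so Lemma B.2 applies to $\mathcal N$. Let $e_l=\|\mathbb E[X^{(l)}]-w_*\|$, which is $\lesssim n^{-1/2}$ by part 1. We obtain

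$$
e_{l+1}\lesssim n^{-s/2}+n^{-1/2}e_l.
$$

Thus $e_k\lesssim n^{-s/2}$, and this also holds when $k=1$. The mean of $\mathrm{Grad}(w)$ differs from $\Gamma(w)$ by $\lesssim q^{K(j+1)}\le n^{-s}$. Lemma B.2 applied to $\Gamma$ now proves part 2.

*Part 3.* If $\gamma=1$, take the difference of independent runs. Assume $\gamma>1$, so that $k\ge2$.

We first expand $\mathrm{Grad}(X)$ for $X$ as in part 1. Let $u$ be an iterate of its solver in stage $i$, and put $e=u-v(X)=\mathcal O(2^{-i/2})$. Then

$$
e^+=A_*^\top e+(\bar A-A)(w_*)^\top v_*+\mathrm{rem},
$$

where

$$
\mathrm{rem}=(A(X)-A_*)^\top e+(\bar A-A)(X)^\top(u-v_*)+\big[(\bar A-A)(X)-(\bar A-A)(w_*)\big]^\top v_*.
$$

By Lemma B.1 and Assumption B, the three terms are $\mathcal O(n^{-1/2}2^{-i/2})$, $\mathcal O(2^{-i})$ and $\mathcal O(2^{-i/2}n^{-\alpha/2})$. Since $2^i\le n$, we get $\mathrm{rem}=\mathcal O(2^{-i(1+\alpha)/2})$.

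When the recursion is unrolled, terms from stage $i$ are multiplied by matrices of norm at most $4^{-(j-i)}$. The remainders and the initial error therefore contribute $\mathcal O(n^{-(1+\alpha)/2})$ in total. Now write

$$
\mathrm{Grad}(X)=\Gamma(X)+B(X)^\top(V-v(X))+(\bar B-B)(X)^\top V.
$$

Expanding $\Gamma$ to first order and treating $B$ as we treated $A$ gives

$$
\begin{aligned}
\mathrm{Grad}(X)={}&\Gamma_*+D\Gamma(w_*)(X-w_*)+(\bar B-B)(w_*)^\top v_*\\
&+B_*^\top\sum_{l<K(j+1)}(A_*^\top)^l(\bar A_l-A)(w_*)^\top v_*+\mathcal O(n^{-\gamma/2}),
\end{aligned}\tag{6}
$$

where $\bar A_l$ uses the batch drawn $l$ steps before the last one.

By (5) and (6), $G_n-\Gamma_*$ is, up to $\mathcal O(n^{-\gamma/2})$, a sum of batch averages of fixed functions of $\zeta$. Each function depends only on the position of its batch in the algorithm, with solver steps counted from the end. It does not depend on $n$.

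A run of $G_{2n}$ has the same structure as a run of $G_n$, with every batch doubled and one extra initial stage in each solver. Split every doubled batch into halves, and use the halves for two runs $G_n'$ and $G_n''$. Set

$$
D=G_{2n}-\tfrac12(G_n'+G_n'').
$$

This has the required mean and cost. All the batch averages cancel except those of the extra initial stages, whose weights in (6) are $\lesssim q^{K(j+1)}\le n^{-2}$. Hence $D=\mathcal O(n^{-\gamma/2})$.

*Part 4.* Subtract from $G_{n'}$ the average of $n'/n$ independent copies of $G_n$. By parts 1 and 2 and Lemma B.1, this average is $\Gamma_*+\mathcal O((n')^{-1/2}+n^{-s/2})$. The condition $n'\le2n^s$ finishes the proof. ∎

**Proof of Theorem 3.2.** Write $Y_j=I_jD_j/\pi_j$ in (3). In each construction below, $D_j=\mathcal O(n_j^{-\gamma/2})$ and the indicators are independent of the samples. Thus

$$
\mathbb E[T]\lesssim n_0+\sum_j\pi_jn_j,\qquad \mathbb E\|Y_j\|^r\lesssim\pi_j^{1-r}n_j^{-\gamma r/2}.\tag{7}
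$$

*Case $\gamma p'>2$.* Take $J=\infty$, $n_j=2^jn_0$ and $\pi_j=2^{-aj}$, where $1<a<\gamma p'/2$. As $\sum_j\pi_j<1$, the indicators can be chosen mutually exclusive. By (7), $\mathbb E[T]\lesssim n_0$ and

$$
\sum_j\|Y_j\|_p\lesssim n_0^{-\gamma/2}\sum_j2^{-j(\gamma/2-a/p')}\lesssim n_0^{-\gamma/2}.
$$

The expectations telescope to $\lim_n\mathbb E[G_n]=\nabla f(\lambda)$. For a large constant $n_0$, the $L^p$ error is at most one.

If $p=2$, multiply every $\pi_j$ by $n_0^{-\eta}$ with $0<\eta<\gamma-1$. The correction then has cost $\lesssim n_0^{1-\eta}$ and $L^2$ norm $\lesssim n_0^{(\eta-\gamma)/2}$. This proves the comment after Theorem 5.1.

In the remaining cases $p\ge2$. Take independent indicators and $n_0=2$, and stop at the first level for which Theorem 3.1(2) guarantees bias at most $\delta$. It suffices to prove $\|Y-\mathbb E[Y]\|_p\lesssim1$, because averaging a constant number of copies then brings the error below one.

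*Case $\gamma p'<2$.* Use doubling levels, so that $n_J\asymp\delta^{-2/s}$. Let $2\eta=1-\gamma p'/2$ and

$$
\pi_j=\min\{1,\ n_j^{-\gamma p'/2}(n_J/n_j)^\eta\}.
$$

Then $\|Y_j\|_p\lesssim n_j^{-\gamma/2}+(n_j/n_J)^{\eta/p'}$, and the sum of these bounds is $\lesssim1$. The cost is

$$
\lesssim\sum_jn_j^\eta n_J^\eta\lesssim n_J^{2\eta}\asymp\delta^{-(2-\gamma p')/s}.
$$

*Case $\gamma p'=2$.* Take $\pi_j=\min\{1,J^{p'-1}/n_j\}$, so that the cost is $\lesssim J^{p'}$. Since $\gamma p/2=p-1$ and $(p-1)(p'-1)=1$,

$$
\sum_j\mathbb E\|Y_j\|^p\lesssim\sum_{j=1}^J\big(n_j^{1-p}+1/J\big)\lesssim1.
$$

If $p>2$, then $\gamma>1$ and $\sum_j\mathbb E\|Y_j\|^2\lesssim\sum_jn_j^{1-\gamma}\lesssim1$. Lemma B.1 gives the moment bound for all $p\ge2$.

Doubling levels give $J\lesssim\log(1/\delta)$. If $p=2$, $\alpha=0$ and $s>1$, we instead let $n_j$ be the largest power of two not exceeding $2n_{j-1}^s$, and use Theorem 3.1(4). Then $n_j\ge\max\{2n_{j-1},n_{j-1}^s\}$, so $J\lesssim\log\log(1/\delta)$. ∎

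### A.2 Proofs of Section 4

In each proof we draw the problem at random, and expectations include this draw. An estimator as in Definition 2.1 has $\|Y\|_p\lesssim1$, and its worst-case expected cost is at least $\mathbb E[T]$. We may assume that this cost is finite.

In family (4), a call reveals at most one new sign. Let $\zeta_1,\dots,\zeta_\nu$ be the signs revealed, in order, so that $\nu\le T$. Define

$$
U=\nu+\Big(\sum_{i\le\nu}(\zeta_i-\theta)\Big)^2.
$$

Wald's second identity gives $\mathbb E[U]\le2\mathbb E[T]$.

Let $\xi$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Then $g(\xi)=2\xi^2-1$ is a symmetric random sign.

**Lemma A.2.** *If $\theta=\theta_0+\rho\xi$ and $\theta_0\pm\rho\in[-\frac12,\frac12]$, then*

$$
|\mathbb E[Yg(\xi)]|\le10e^4\,\mathbb E\big[|Y|\min\{1,\rho^2U\}\big].
$$

*Proof.* Up to a factor independent of the parameter $u$, the likelihood of the transcript is $\mathcal L(u)=\prod_{i\le\nu}(1+u\zeta_i)$. The conditional mean of $g(\xi)$ given the transcript is

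$$
\frac{\mathcal L(\theta_0+\rho)+\mathcal L(\theta_0-\rho)-2\mathcal L(\theta_0)}{\mathcal L(\theta_0+\rho)+\mathcal L(\theta_0-\rho)+2\mathcal L(\theta_0)}.\tag{8}
$$

Its absolute value is at most one. Suppose that $\rho^2U\le1$. For $|u-\theta_0|\le\rho$,

$$
|(\log\mathcal L)'(u)|=\frac{|\sum_i(\zeta_i-u)|}{1-u^2}\le\tfrac43(\sqrt U+2\rho U)\le4\sqrt U,\qquad |(\log\mathcal L)''(u)|\le4U.
$$

Hence $\mathcal L(u)\le e^4\mathcal L(\theta_0)$ and $|\mathcal L''(u)|\le20e^4U\mathcal L(\theta_0)$. It follows that (8) is at most $10e^4\rho^2U$ in absolute value. Since $Y$ is a function of the transcript, the lemma follows. ∎

**Proof of Theorem 4.1.** The hypothesis implies $1\le s<2$. Let $\rho_j=8^{-j}$ and $\theta=\sum_{j\ge1}\rho_j\xi_j$, where the $\xi_j$ are independent copies of $\xi$. Fix a smooth $\varphi$ that equals one on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Set

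$$
h(w)=c_0\sum_{j\ge1}\rho_j^s\sum_{x\in\{-1,0,1\}^j}g(x_j)\,\varphi\Big(\frac{w-\sum_{i\le j}\rho_ix_i}{\rho_j}\Big).
$$

The bumps of one level have disjoint supports. A bump of level $j+1$ is supported within $3\rho_j/16$ of its parent's center, where the parent is constant. The derivatives of all the bumps therefore have disjoint supports, and $h$ is Lipschitz when $s=1$. For $1<s<2$,

$$
|h'(w)-h'(w')|\lesssim c_0\sum_j\rho_j^{s-1}\min\{1,|w-w'|/\rho_j\}\lesssim c_0|w-w'|^{s-1}.
$$

Take $E(w)=\int_0^wh$ in family (4). For a small constant $c_0>0$, Assumptions A and B hold with any $\alpha$. Since $\theta$ lies within $\rho_j/7$ of its level-$j$ center,

$$
\nabla f(0)=h(\theta)=c_0\sum_j\rho_j^sg(\xi_j),\qquad \mathbb E[h(\theta)g(\xi_j)]=c_0\rho_j^s.
$$

Apply Lemma A.2 conditionally on all digits except $\xi_j$. An estimator with bias at most $\delta$ satisfies

$$
c_0\rho_j^s-\delta\lesssim\mathbb E\big[|Y|\min\{1,\rho_j^2U\}\big].\tag{9}
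$$

Let $J$ be the largest index with $c_0\rho_J^s\ge2\delta$. Then $J\asymp\log(1/\delta)$ and $\rho_J\asymp\delta^{1/s}$.

If $sp'<2$, use (9) at $j=J$, the inequality $\min\{1,x\}\le x^{1/p'}$, and Hölder's inequality. They give $\rho_J^s\lesssim(\rho_J^2\mathbb E[T])^{1/p'}$, which is the claim.

If $sp'=2$, divide (9) by $\rho_j^s$ and sum over $j\le J$. As $s<2$, summing two geometric series gives

$$
J\lesssim\mathbb E\Big[|Y|\sum_j\min\{\rho_j^{-s},\rho_j^{2-s}U\}\Big]\lesssim\mathbb E[|Y|U^{s/2}]\lesssim\|Y\|_p(\mathbb E[T])^{1/p'}.\tag{10}
$$

This proves the remaining case. ∎

**Proof of Theorem 4.2.** Take $h$ as above with $s=1$, and add to it the function $\max\{-1,\min\{w,1\}\}$. For small $c_0$ the sum is nondecreasing, so its primitive $E$ is convex. Inequality (9) is unchanged, because $\mathbb E[\theta g(\xi_j)]=0$.

Suppose that an unbiased estimator has $Q(\theta):=\mathbb E_\theta[Y^2+T]<\infty$ on the compact set $\Theta$ of all sums $\sum_j\rho_jx_j$ with $x_j\in\{-1,0,1\}$. Summing over the finite sign sequences that the estimator can observe writes $Q$ as a countable sum of nonnegative continuous functions of $\theta$. The sets $\{\theta\in\Theta:Q(\theta)\le M\}$ are therefore closed.

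By Baire's theorem, one of these sets contains all points of $\Theta$ with some prescribed first $j_0$ digits. Fix these digits and draw the others as before. Summing (9) over $j_0<j\le J$ with $\delta=0$, as in (10), bounds $J-j_0$ independently of $J$. This is a contradiction. ∎

**Proof of Theorem 4.3.** The hypothesis implies $\alpha<1$ and $p\ge2$.

*Step 1: the problems.* Choose dyadic scales $\frac14\ge\rho_1>\dots>\rho_J$ and decreasing amplitudes $\mu_j>0$ with $\sum_j\mu_j\rho_j^{-s}\le\frac12$. They will be specified in Steps 4 and 5. Put $a_j=\mu_j\rho_j^{-\alpha}$.

Tile $[\frac14,\frac34)^2$ by the family $\mathcal I_j$ of squares of side $\rho_j$. For $I\in\mathcal I_j$, let $\varphi_I$ be the tensor-product B-spline of order $\ell=k+2$ whose support is the closure of $I$ (Lemma B.3). Draw independent symmetric signs $\varepsilon_I$ and, independently, a uniform $\theta\in[0,1]^2$. Define

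$$
h=\sum_j\mu_j\sum_{I\in\mathcal I_j}\varepsilon_I\varphi_I.
$$

Its $C^s$ norm is $\lesssim\sum_j\mu_j\rho_j^{-s}\lesssim1$. We build a random function $\hat h$ with mean $h$ from independent $\{-1,1\}$-valued bits.

- If $\alpha>0$, let $\hat h=\sum_j\rho_j^\alpha\sum_{I\in\mathcal I_j}b_I\varphi_I$, where $b_I$ has mean $a_j\varepsilon_I$. This function is uniformly bounded and uniformly $\alpha$-Hölder, since $\sum_j\rho_j^\alpha\min\{1,u/\rho_j\}\lesssim u^\alpha$.
- If $\alpha=0$, use Lemma B.3 to write $h=\sum_ih_i\chi_i$ in the B-splines of the finest scale. Here $|h_i|\le\sum_j\mu_j\le\frac12$. Let $\hat h=\sum_ib_i\chi_i$, where $b_i$ has mean $h_i$. Then $|\hat h|\le1$.

A sample $\zeta$ consists of these bits and an independent $z\in\{0,1\}^2$, whose coordinates are independent with mean vector $\theta$. For $w=(x,y)\in\mathbb R^2\times\mathbb R$ and $|\lambda|\le1$, set

$$
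\hat\Phi(w,\lambda,\zeta)=(z,\ c_0\lambda\hat h(x)),\qquad E(w,\lambda)=y.
$$

For a small constant $c_0>0$, the mean map is a contraction and Assumptions A and B hold at $\lambda=0$. Moreover, $\nabla f(0)=c_0h(\theta)$.

We strengthen the oracle so that a call at $x$ reveals $z$ and every bit whose basis function is nonzero at $x$. Both constructions have the following properties.

- All bit means lie in $[-\frac12,\frac12]$.
- Flipping $\varepsilon_I$, for $I\in\mathcal I_j$, changes the means of at most $\ell^2$ of the bits revealed by a call, each by at most $2a_j$.
- It changes none of them unless $x\in I$.

Let $I_j(\theta)$ be the level-$j$ square containing $\theta$, and let $\varepsilon_j$ be its sign. If there is no such square, put $I_j(\theta)=\emptyset$ and $\varepsilon_j=0$. Since $\int\varphi_I=(\rho_j/\ell)^2$, we have $\mathbb E[h(\theta)\varepsilon_j]=\mu_j/(4\ell^2)$. Consequently,

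$$
\delta\le\frac{c_0\mu_J}{8\ell^2}\quad\Longrightarrow\quad\mathbb E[Y\varepsilon_j]\gtrsim\mu_j\quad\text{for all }j\le J.\tag{11}
$$

*Step 2: the probability of hitting the right square.* Let $\mathcal F_t$ be generated by the estimator's internal randomness and the first $t$ answers. The point $x_t$ of call $t$ and the event $\{T\ge t\}$ are $\mathcal F_{t-1}$-measurable.

The likelihood factors into a function of $\theta$ and a function of the signs. The posterior of $\theta$ given $\mathcal F_{t-1}$ is therefore a product of two Beta laws, each based on some $\nu<t$ observations. Such a law has density

$$
(\nu+1)\binom\nu iu^i(1-u)^{\nu-i}\lesssim\sqrt{\nu+1}\qquad\text{for }u\in[\tfrac14,\tfrac34].
$$

Hence, on $\{T\ge t\}$,

$$
\mathbb P(x_t\in I_j(\theta)\mid\mathcal F_{t-1})\lesssim\min\{1,\rho_j^2t\}.\tag{12}
$$

*Step 3: a bounded martingale for each scale.* Let $R_j(t)$ be the likelihood of the first $\min\{t,T\}$ answers with $\varepsilon_j$ flipped, divided by their likelihood under the actual signs. It is a martingale for the filtration generated by $\mathcal F_t$, $\theta$ and all the signs, and $R_j(0)=1$.

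Let $\tau_j$ be its first exit time from $[\frac12,2]$, with $\tau_j=\infty$ if it never exits. Put $Z_j(t)=R_j(\min\{t,\tau_j\})-1$. Each affected new bit multiplies $R_j$ by a factor in $[\frac13,3]$ with mean one and variance $\lesssim a_j^2$. Therefore $|Z_j|\lesssim1$, and its increment at time $t$ has conditional variance

$$
\lesssim a_j^2\,\mathbf 1\{T\ge t,\ x_t\in I_j(\theta)\}.
$$

For $n=1,2,4,\dots$, let $\Delta_{j,n}=Z_j(n)-Z_j(\lfloor n/2\rfloor)$. This vanishes unless $T>n/2$. By (12) and the orthogonality of martingale increments,

$$
\mathbb E[\Delta_{j,n}^2]\lesssim a_j^2\min\{1,\rho_j^2n\}\,P_n,\qquad P_n:=n\,\mathbb P(T>n/2).\tag{13}
$$

All sums over $n$ below run over powers of two. Note that $\sum_nP_n\le4\mathbb E[T]$.

Flipping $\varepsilon_j$ preserves the prior and replaces $R_j$ by $1/R_j$, so it preserves the event $\{\tau_j=\infty\}$. For $F=Y\varepsilon_j\mathbf 1\{\tau_j=\infty\}$, a change of measure thus gives $\mathbb E[F]=-\mathbb E[FR_j(T)]$. Equivalently, $2\mathbb E[F]=-\mathbb E[FZ_j(T)]$. On $\{\tau_j<\infty\}$ we have $|Z_j(T)|\ge\frac12$. Together these give

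$$
|\mathbb E[Y\varepsilon_j]|\le2\,\mathbb E|YZ_j(T)|.
$$

Under the condition in (11), we conclude that

$$
J\lesssim\sum_{j=1}^J\mu_j^{-1}\,\mathbb E|YZ_j(T)|.\tag{14}
$$

*Step 4: the case $p>2$.* Let $\beta=1-2/p\in(0,1)$, so that $(1+\beta)p'=2$. Inequality (13) can be rewritten as

$$
\mu_j^{-1}\|\Delta_{j,n}\|_2\lesssim\omega_{j,n}\,n^{\beta/2}P_n^{1/2},\qquad 
\omega_{j,n}=\rho_j^{\beta-\alpha}\min\{(\rho_j\sqrt n)^{-\beta},(\rho_j\sqrt n)^{1-\beta}\}.
$$

Put $\Omega=\sup_n\sum_j\omega_{j,n}$. Substitute $Z_j(T)=\sum_n\Delta_{j,n}$ in (14), apply Cauchy–Schwarz twice, and then apply Hölder's inequality:

$$
\begin{aligned}
J&\lesssim\Omega\sum_n\big(n^\beta\,\mathbb E[Y^2\mathbf 1\{T>n/2\}]\big)^{1/2}P_n^{1/2}\\
&\lesssim\Omega\,(\mathbb E[Y^2T^\beta])^{1/2}(\mathbb E[T])^{1/2}
\le\Omega\,\|Y\|_p(\mathbb E[T])^{1/p'}.
\end{aligned}
$$

If $\alpha<\beta$, take $J=1$ and $\mu_1=\rho_1^s/2$, with $\rho_1\asymp\delta^{1/s}$ satisfying the condition in (11). Then $\Omega\le\rho_1^{\beta-\alpha}$, so

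$$
\mathbb E[T]\gtrsim\rho_1^{-(\beta-\alpha)p'}\asymp\delta^{-(2-(1+\alpha)p')/s}.
$$

If $\alpha=\beta$, take $\rho_j=4^{-j}$ and $\mu_j=\rho_j^{k+1}$. Then $\Omega\lesssim1$, and (11) allows $J\asymp\log(1/\delta)$. Hence $\mathbb E[T]\gtrsim(\log(1/\delta))^{p'}$.

*Step 5: the case $p=2$, $\alpha=0$.* Take

$$
\rho_1=\tfrac14,\qquad \mu_j=\rho_j^{k+1},\qquad \rho_{j+1}=\mu_j^2,\qquad t_j=1/\rho_j.
$$

Now (11) allows $J\asymp\log\log(1/\delta)$. Since $Z_j$ is bounded, and constant after time $T$,

$$
|Z_j(T)|\le|Z_j(t_j)|+|Z_j(t_{j+1})-Z_j(t_j)|\,\mathbf 1\{t_j<T\le t_{j+1}\}+C\,\mathbf 1\{T>t_{j+1}\}.
$$

We bound the contribution of each term to (14).

By (13), $\|Z_j(t_j)\|_2^2\lesssim\mu_j^2\rho_j\mathbb E[T]$. As $\sum_j\rho_j^{1/2}\lesssim1$, the first terms contribute $\lesssim\|Y\|_2(\mathbb E[T])^{1/2}$.

The windows $(t_j,t_{j+1}]$ are disjoint. By (13) and Cauchy–Schwarz, the second terms contribute

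$$
\lesssim\sum_j\|Y\mathbf 1\{t_j<T\le t_{j+1}\}\|_2\Big(\sum_{t_j<n\le t_{j+1}}P_n\Big)^{1/2}\lesssim\|Y\|_2(\mathbb E[T])^{1/2}.
$$

Finally, $\mu_j^{-1}=\sqrt{t_{j+1}}$ and $\sum_j\sqrt{t_{j+1}}\,\mathbf 1\{T>t_{j+1}\}\lesssim\sqrt T$. The third terms therefore obey the same bound.

Thus $J\lesssim\|Y\|_2(\mathbb E[T])^{1/2}$, which completes the proof. ∎

### A.3 Proofs of Section 5

**Proof of Corollary 5.2.** For the lower bound, draw $N$ independent signs with mean $\theta$. Run the estimator on the finite-sum version of (4), with $E$ from the proof of Theorem 4.1. If $\bar\theta$ is the empirical mean, then $\mathbb E_\theta[Y]=\mathbb E_\theta[h(\bar\theta)]$, which differs from $h(\theta)$ by $\lesssim N^{-1/2}$. Also $\|Y\|_p\lesssim1$. The proof of Theorem 4.1 therefore applies with $s=1$ and $\delta\asymp N^{-1/2}$.

For the upper bound, use (3) with doubling levels up to $n_J\asymp N$ and the probabilities from the proof of Theorem 3.2. This has the stated cost. It remains to remove the bias of $G_{n_J}$.

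Start from the two solver outputs $W,V$ of a run of $G_{n_J}$. Apply $i$ exact iterations of $\Phi$ to $W$, obtaining $w_i$. Then apply $i$ exact iterations of $u\mapsto A(w_i)^\top u+\nabla_1E(w_i)$ to $V$, obtaining $v_i$. By contraction,

$$
H_i:=\nabla_2E(w_i)+B(w_i)^\top v_i=\nabla f(\lambda)+\mathcal O(\bar q^{\,i}N^{-1/2}),
$$

and $H_i$ costs $\lesssim(i+1)N$ calls.

Put $H_{-1}=G_{n_J}$. Append the differences $H_i-H_{i-1}$, for $i\ge0$, to (3), with mutually exclusive indicators of probabilities $\pi_J(i+2)^{-3}$. The added terms have total expected cost $\lesssim\pi_JN$ and total $L^p$ norm $\lesssim\pi_J^{-1/p'}N^{-1/2}$. These match the bounds (7) for level $J$. The expectations now telescope to $\nabla f(\lambda)$, and averaging a constant number of copies gives the required error. ∎

**Proof of Corollary 5.3.** The minimizer is $\max\{\theta,0\}$, and each gradient reveals at most one new sign. Replace $Y$ by $Y\mathbf 1\{|Y|\le R\}$. By Cauchy–Schwarz, its bias is at most $\delta'=\delta+\sqrt{\eta V}$.

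Apply Lemma A.2 with $\theta_0=0$ and $\rho=8\delta'$. Since $\mathbb E[\max\{\theta,0\}g(\xi)]=\rho/4$,

$$
\delta'=\rho/4-\delta'\le10e^4R\rho^2\,\mathbb E[U]\le1280\,e^4R(\delta')^2\,\mathbb E[T].\qquad∎
$$

## B Standard Lemmas

**Lemma B.1 (Rosenthal's inequality; Pinelis, 1994).** *Let $X_1,\dots,X_n$ be independent centered random vectors in a Euclidean space, and let $r\ge2$. For a constant $C_r$ depending only on $r$,*

$$
\Big\|\sum_iX_i\Big\|_r\le C_r\Big[\Big(\sum_i\mathbb E\|X_i\|^2\Big)^{1/2}+\Big(\sum_i\mathbb E\|X_i\|^r\Big)^{1/r}\Big].
$$

*In particular, the average $\bar X_n$ of $n$ independent copies of $X$ satisfies $\|\bar X_n-\mathbb E[X]\|_r\le2C_rn^{-1/2}\|X-\mathbb E[X]\|_r$.*

**Lemma B.2 (Extrapolation).** *Let $D^{k-1}F$ be $(s-k+1)$-Hölder with constant $H$, and let $\mathbb E\|X\|^s<\infty$. With the weights of Section 3,*

$$
\Big\|\sum_{i=1}^kc_i\,\mathbb E[F(\bar X_i)]-F(\mathbb E[X])\Big\|\lesssim H\,\mathbb E\|X-\mathbb E[X]\|^s.
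$$

*Proof.* Expand $F$ to order $k-1$ at $\mathbb E[X]$. By Jensen's inequality, the remainders obey the stated bound.

Expand the term of order $l\ge1$ multilinearly, and group the index tuples by the partition $\sigma$ of $\{1,\dots,l\}$ that they induce. The expectation of this term is

$$
i^{-l}\sum_\sigma i(i-1)\cdots(i-|\sigma|+1)\,m_\sigma,
$$

where $m_\sigma$ does not depend on $i$ and vanishes if $\sigma$ has a singleton block. Only partitions with $1\le|\sigma|<l$ remain. The expectation is thus a linear combination of $i^{-1},\dots,i^{-(l-1)}$, which the weights $c_i$ annihilate. ∎

**Lemma B.3 (B-splines; see de Boor, 2001).** *Consider the tensor-product B-splines of order $\ell$ on the grid $(\rho/\ell)\mathbb Z^2$. They are translates of one rescaled function with $\ell-2$ continuous derivatives. They are nonnegative and sum to one. Each is supported on a square of side $\rho$ and has integral $(\rho/\ell)^2$. If $\rho/\rho'$ is an integer, each is a linear combination, with coefficients in $[0,1]$, of those B-splines on $(\rho'/\ell)\mathbb Z^2$ whose supports lie in its own support.*
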